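# APPROXIMATE STATIONARY POINTS OF BARRIER FUNCTIONS: A SHARP log log(1/r) EVALUATION BOUND UNDER THE MANGASARIAN–FROMOVITZ CONDITION

Claude

*Autonomous unpublished manuscript*

A barrier function becomes ill-conditioned as its parameter $r$ tends to zero. We determine what this costs in evaluations of the problem functions. Suppose that the objective and constraints, possibly nonconvex, have bounded gradients with a known Lipschitz constant, that the barrier function is bounded below, and that a uniform Mangasarian–Fromovitz condition holds. For the logarithmic and inverse barriers and small $\varepsilon$ and $r$, a modification of Lasdon's algorithm reduces the barrier gradient to $\varepsilon$ in $O(\varepsilon^{-2})+\log_2\log_2(1/r)$ evaluations. Every evaluation is at an interior point, and every subproblem is convex. In the worst case no method, even a randomized one, improves the order of the first term or the coefficient of the second. Without a constraint qualification, the optimal count for the inverse barrier grows like $1/r$. Other orders of smoothness and penalty functions are also treated.

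## 1. Introduction

Barrier methods replace a constrained problem by the minimization of a function $P(x,r)$ whose condition number may grow without bound as $r\to0$ [2]. Lasdon [1] met this difficulty by linearizing the objective and constraints while leaving the barrier intact. His main result [1, theorem 8] is that every limit point of the resulting line search method is stationary for $P$. It gives no rate, and so does not say how much of the ill-conditioning has been removed. In section 5 we show that his method can need of order $r^{-1/2}$ iterations on a convex problem in two variables.

Rates have since been obtained for related methods. Hinder and Ye [3] treat the logarithmic barrier with no constraint qualification, using a gradient test scaled by the multipliers. Their first order bound is $O(r^{-1}\varepsilon^{-2})$, and their second order bound is $O(r^{-7/4})$ when $\varepsilon$ is proportional to $r$. Boob, Deng and Lan [4] find approximate Kuhn–Tucker points in $O(\varepsilon^{-2})$ feasible steps under the Mangasarian–Fromovitz condition. Jiang, He, Li, Hong and Zhang [5] use a barrier with $r$ proportional to $\varepsilon$ and assume independent active gradients. They need $O(\varepsilon^{-2})$ arithmetic operations, or $O(\varepsilon^{-7/4})$ with Lipschitz Hessians. For a Lipschitz convex function of a smooth map, linearization takes $O(\varepsilon^{-2})$ steps [6] and ends within $O(\varepsilon)$ of a nearly stationary point [7]. That distance is too large for our purpose, since $\nabla P$ can change by a fixed amount over a distance $r$. The classical quadratic convergence theorem for such methods requires sharp minima and a regularity condition [8].

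In this paper we modify Lasdon's algorithm so that, after a number of steps bounded independently of $r$, its iterates converge quadratically to a point where the gradient of $P$ is at most $\varepsilon/2$. This holds for Lipschitz gradients under the Mangasarian–Fromovitz condition. It needs no convexity, independence of gradients, strict complementarity or second order condition. More generally, suppose the Taylor models of the data have error of order $q>1$. Then for the logarithmic and inverse barriers

$$O(\varepsilon^{-q/(q-1)})+\log_q\log_2(1/r)$$

evaluations bring the unscaled gradient of $P$ below $\varepsilon$ (theorem 2). For $q>2$ the subproblems may be nonconvex. For fixed $\varepsilon$ the second term is exact up to an additive constant (theorem 4), and for integer $q$ the first has the optimal order (theorem 5). To our knowledge, no earlier global bound in this setting has a doubly logarithmic dependence on $r$.

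Several ingredients are borrowed. Upper models that preserve feasibility come from the moving balls method [9], and higher order models from [10, 11]. Adding an unsquared norm is the device of Ekeland [12], used in [7] as a tool of analysis. Dividing a gradient tolerance among successive regularizations appears in [13]. Limits on the order of root finding methods go back to [14], and theorem 5 uses the hard functions of [15]. The new step is to raise the weight of Ekeland's term while shrinking the normalization radius, which forces convergence of order $q$.

## 2. The algorithm for barrier functions

The problem is to minimize $f(x)$ over

$$F=\{x\in E^n\mid g_i(x)\ge0,\ i=1,\dots,m\}.$$

We call $f,g_1,\dots,g_m$ the data, and write $F^\circ$ for the set where all $g_i$ are positive. Let $N$ be any norm and $N_*$ its dual.

*Assumption 1.* $B$ is differentiable, convex and decreasing for $z>0$, and $B(z)\to+\infty$ as $z\to0^+$. We put $B(z)=+\infty$ for $z\le0$.

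If $B'(z)=-z^{-b}$ with $b\ge1$, we call $B$ a *power barrier*. The cases $b=1$ and $b=2$ give $-\ln z$ and $1/z$. Fix $r>0$ and define

$$P(x)=f(x)+r\sum_{i=1}^mB(g_i(x)),\qquad u_i(x)=-rB'(g_i(x)).$$

On $F^\circ$ we have $\nabla P=\nabla f-\sum u_i\nabla g_i$. A point $x\in F^\circ$ with $N_*(\nabla P(x))\le\varepsilon$ is an *$\varepsilon$-solution*.

*Assumption 2.* A point $x_0\in F^\circ$ is given, and $P(x_0)-\inf P\le\Delta$, where $0<\Delta<\infty$.

Let $S=\{x\mid P(x)\le P(x_0)\}$. Fix $q>1$ and let $p=\lceil q\rceil-1$.

*Assumption 3.* Each data function $h$ is $p$ times continuously differentiable on $E^n$, and its Taylor polynomial $h_x$ of degree $p$ satisfies

$$|h(x+s)-h_x(s)|\le LN(s)^q\qquad\text{for }x\in S,\ N(s)\le1 .$$

One *evaluation* at $x$ supplies these polynomials. The principal case is $q=2$, in which they are the linearizations used in [1]. We approximate $P$ by

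$$M(s;x)=f_x(s)+LN(s)^q+r\sum_{i=1}^mB\big(g_{i,x}(s)-LN(s)^q\big).$$

For $\eta\ge0$ define the shifted function

$$P_\eta(y)=f(y)+\eta+r\sum_{i=1}^mB(g_i(y)-\eta).$$

Since $B$ is decreasing, for $x\in S$ and $N(s)\le\delta\le1$ we have

$$P(x+s)\le M(s;x)\le P_\eta(x+s),\qquad \eta=2L\delta^q. \tag{2.1}$$

*Problem* DF$(x,\delta,\theta)$.

$$\text{minimize } M(s;x)+\theta N(s)\quad\text{subject to } N(s)\le\delta .$$

The objective is lower semicontinuous and equals $P(x)$ at $s=0$, so a solution exists. For $q\le2$ the problem is convex. It need not be solved exactly. Call a feasible $s$ *acceptable* if its objective value is at most $P(x)$ and is within $L\delta^q$ of the global minimum. By (2.1), an acceptable $s$ satisfies

$$P(x+s)+\theta N(s)\le P(x). \tag{2.2}$$

Let $0<\varepsilon\le L$, and put

$$A=\frac{2q}{q-1},\qquad \beta_j=2^{\,1-q^j-Aj},\qquad \theta_j=\frac\varepsilon2\big(1-2^{-j-1}\big),\qquad D_0=\Big(\frac\varepsilon L\Big)^{1/(q-1)} .$$

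*M-algorithm*

0. Set $k=0$, $j=0$, $D=D_0$.
1. Evaluate the data at $x_k$. With $\delta=D\beta_j$, find an acceptable $s_k$ for DF$(x_k,\delta,\theta_j)$, and set $x_{k+1}=x_k+s_k$.
2. If $N(s_k)\le\delta/4$, call the step *short* and increase $j$ by one. Otherwise call it *long*, replace $D$ by $4^{-j}D$, and then set $j=0$.
3. Increase $k$ by one and go to step 1.

The value of $j$ in step 1 is the *level* of the step. By (2.2), all iterates lie in $S\subseteq F^\circ$. The only problem constants that the algorithm uses are $q$ and $L$. Direct calculation gives $\beta_0=1$ and

$$\frac{\beta_{j+1}}{\beta_j}\le\frac14,\qquad \frac{\beta_{j+1}}{\beta_j}\to0,\qquad \frac{\beta_j^q}{\beta_{j+1}}=2^{\,q-1+A-2qj},\qquad \theta_{j+1}-\theta_j=\varepsilon2^{-j-3}. \tag{2.3}$$

## 3. Convergence

The gap between the two sides of (2.1) can be infinite near the boundary. We need only that a small displacement closes it.

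*Definition.* The *shift property* holds with constants $\Lambda\ge1$, $\kappa\ge0$, $\bar\eta>0$ if, for every $y\in S$ and $0<\eta\le\bar\eta$, there is a $y'$ such that

$$N(y'-y)\le\kappa\eta,\qquad P_\eta(y')+\varepsilon N(y'-y)\le P(y)+\Lambda\eta . \tag{3.1}$$

This property is verified in section 4. Let $Q=96\cdot2^{q-1+A}$ and

$$D_*=\min\Big\{\Big(\frac{\varepsilon}{Q\Lambda L}\Big)^{1/(q-1)},\ \Big(\frac{\bar\eta}{2L}\Big)^{1/q},\ (4\kappa L)^{-1/(q-1)}\Big\}, \tag{3.2}$$

where the last entry is omitted if $\kappa=0$. Note that $D_*\le D_0\le1$.

**Theorem 1.** *Let assumptions 1–3 and the shift property hold. The iterates of the M-algorithm converge to a point $x_\infty\in S$ with $N_*(\nabla P(x_\infty))\le\varepsilon/2$. There is an index*

$$K\le\frac{64\Delta}{\varepsilon D_*}+\log_2\frac{4D_0}{D_*} \tag{3.3}$$

*such that*

$$N(x_{K+j}-x_\infty)\le D_0\,2^{-q^j},\qquad j=0,1,\dots \tag{3.4}$$

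The proof rests on two lemmas, stated under the same hypotheses. The first says that $P$ cannot fall steeply near the end of a short step.

**Lemma 1.** *Let $x\in S$, $0<\delta\le D_*$ and $0\le\theta\le\varepsilon$. Let $s$ be acceptable for* DF$(x,\delta,\theta)$*, with $N(s)\le\delta/4$, and put $x^+=x+s$. Then*

$$P(y)\ge P(x^+)-\theta N(y-x^+)-3\Lambda L\delta^q\qquad\text{whenever } N(y-x^+)\le\delta/4 .$$

*Proof.* If $y\notin S$, then $P(y)>P(x^+)$ and there is nothing to prove. Let $y\in S$ and $\eta=2L\delta^q$. By (3.2), $\eta\le\bar\eta$ and $\kappa\eta\le\delta/2$. The point $y'$ of (3.1) therefore has $N(y'-x)\le\delta$, so $y'-x$ is feasible in DF. Using (2.1), acceptability and (3.1),

$$\begin{aligned}
P(x^+)+\theta N(s)&\le M(y'-x;x)+\theta N(y'-x)+L\delta^q\\
&\le P_\eta(y')+\varepsilon N(y'-y)+\theta N(y-x^+)+\theta N(s)+L\delta^q\\
&\le P(y)+\theta N(y-x^+)+\theta N(s)+(2\Lambda+1)L\delta^q .
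\end{aligned}$$

Since $\Lambda\ge1$, the lemma follows. ∎

**Lemma 2.** *If step $k$ is short, has level $j$, and is taken with $D\le4^jD_*$, then step $k+1$ is short.*

*Proof.* The two radii are $\delta=D\beta_j\le4^{-j}D\le D_*$ and $\delta'=D\beta_{j+1}\le\delta/4$. Apply lemma 1 to step $k$ with $y=x_{k+2}$, and apply (2.2) to step $k+1$. This gives

$$\theta_{j+1}N(s_{k+1})\le P(x_{k+1})-P(x_{k+2})\le\theta_jN(s_{k+1})+3\Lambda L\delta^q .$$

Hence, by (2.3) and (3.2),

$$\frac{N(s_{k+1})}{\delta'}\le\frac{24\cdot2^j\Lambda L}{\varepsilon}\,D^{q-1}\,2^{\,q-1+A-2qj}\le\frac{Q\Lambda L}{4\varepsilon}\,(4^{-j}D)^{q-1}\le\frac14 .\qquad∎$$

*Proof of theorem 1.* A long step of level $j\ge1$ follows a short step of level $j-1$ with the same $D$. Lemma 2 shows that this $D$ exceeds $4^{j-1}D_*$, so the new value $4^{-j}D$ exceeds $D_*/4$. No other step changes $D$. Thus $D>D_*/4$ throughout, and the levels of all long steps sum to at most $\log_4(4D_0/D_*)$.

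A long step of level $j\ge1$ and the $j$ short steps before it make $j+1\le2j$ steps. Such runs contain at most $\log_2(4D_0/D_*)$ steps in all. By (2.2), a long step of level 0 reduces $P$ by at least $\theta_0D/4>\varepsilon D_*/64$. There are at most $64\Delta/(\varepsilon D_*)$ of these.

Let $K$ be the index following the last long step, or 0 if there is none. Then (3.3) holds. From $K$ on, $D$ is constant, and step $K+j$ is short with radius $\delta_j=D\beta_j$. The iterates therefore converge to some $x_\infty$, and

$$N(x_{K+j}-x_\infty)\le\sum_{l\ge j}\delta_l/4\le\delta_j/3\le D_02^{-q^j}.$$

By lower semicontinuity, $P(x_\infty)\le P(x_k)$ for all $k$. In particular $x_\infty\in S$.

It remains to bound the gradient. Let $N(v)=1$ and $y_j=x_\infty+\delta_jv/8$. Then

$$N(y_j-x_{K+j+1})\le\delta_j/8+\delta_{j+1}/3\le\delta_j/4 .$$

For large $j$ we have $\delta_j\le D_*$, and lemma 1 gives

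$$P(y_j)-P(x_\infty)\ge-\frac\varepsilon2\Big(\frac{\delta_j}8+\frac{\delta_{j+1}}3\Big)-3\Lambda L\delta_j^q .$$

Divide by $\delta_j/8$ and let $j\to\infty$. By (2.3), the derivative of $P$ at $x_\infty$ in the direction $v$ is at least $-\varepsilon/2$. Since $v$ was arbitrary, the proof is complete. ∎

## 4. Evaluation counts

We now stop the algorithm at the first iterate which is an $\varepsilon$-solution. Let $\nu=\min(1,q-1)$.

*Assumption 4.* There are $G,H>0$ such that, for each data function $h$, each $x\in S$ and $N(s)\le1$,

$$N_*(\nabla h(x+s))\le G,\qquad N_*(\nabla h(x+s)-\nabla h(x))\le HN(s)^\nu .$$

*Assumption 5.* There are $\rho>0$ and $0<\sigma\le G/2$ with the following property. For each $x\in S$ there is a $v$ with $N(v)\le1$ and

$$\langle\nabla g_i(x),v\rangle\ge2\sigma\qquad\text{for all $i$ such that } g_i(x)\le2\rho .$$

Suppose that $F$ is compact, $x_0$ is fixed, and the data are $p+1$ times continuously differentiable. Then assumptions 2–4 hold with constants independent of $r\le1$. If the Mangasarian–Fromovitz condition holds at each point of $F$, a finite covering of $F$ gives assumption 5 as well.

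The following is our main result. Put $C_q=65(5Q)^{1/(q-1)}$.

**Theorem 2.** *Let $B$ be a power barrier and let assumptions 2–5 hold. There is an $\varepsilon_0>0$, depending only on $q,b,L,\Delta,G,H,\sigma,\rho$, such that for all $\varepsilon\le\varepsilon_0$ and $0<r\le\min(1/4,\rho^b/m)$ the M-algorithm finds an $\varepsilon$-solution in at most*

$$C_q\,\Delta\Big(\frac{GL}{\sigma}\Big)^{1/(q-1)}\varepsilon^{-q/(q-1)}+\log_q\log_2\frac1r \tag{4.1}$$

*evaluations, all at points of $F^\circ$.*

We first show that the constants of theorem 1 do not depend on $r$ or $B$ once $r$ is small. We then find how near to $x_\infty$ the iterates must come.

**Lemma 3.** *Let assumptions 1–5 hold, with $\varepsilon\le G$ and $mr|B'(\rho)|\le1$. Put $R=\min\{1,(\sigma/H)^{1/\nu},\rho/(2G)\}$. Then the shift property holds with*

$$\Lambda=5G/\sigma,\qquad\kappa=1/\sigma,\qquad\bar\eta=\sigma R .$$

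*Moreover, every $\varepsilon$-solution $x\in S$ satisfies*

$$1+\sum_i u_i(x)\le\Lambda . \tag{4.2}$$

*Proof.* Let $y\in S$, take $v$ from assumption 5, and put $t=\eta/\sigma\le R$ and $y'=y+tv$.

If $g_i(y)\le2\rho$, the derivative of $g_i$ along the segment from $y$ to $y'$ is at least $2\sigma-Ht^\nu\ge\sigma$. Hence $g_i(y')-\eta\ge g_i(y)$, and this barrier term does not increase.

For the other indices, $g_i(y')-\eta\ge g_i(y)-2Gt\ge\rho$. By convexity of $B$, their terms increase in total by at most $2Gt\,mr|B'(\rho)|\le2Gt$.

Each of $f(y')-f(y)$, $\eta$ and $\varepsilon N(y'-y)$ is at most $Gt$. The sum of these bounds is $5Gt=\Lambda\eta$, which proves (3.1).

For (4.2), let $I=\{i\mid g_i(x)\le2\rho\}$. The multipliers outside $I$ sum to at most 1. Taking the scalar product of $\nabla P(x)$ with the vector $v$ belonging to $x$ gives

$$2\sigma\sum_{i\in I}u_i(x)\le G+\varepsilon+G\le3G .$$

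Thus $1+\sum u_i(x)\le2+3G/(2\sigma)\le\Lambda$. ∎

**Lemma 4.** *Let $B$ be a power barrier, let assumption 4 hold, and let $\varepsilon\le G$. Suppose $x\in S$ satisfies (4.2) for some $\Lambda$. Put $z=(r/\Lambda)^{1/b}$ and*

$$\tau=\min\Big\{1,\ \Big(\frac{\varepsilon}{4\Lambda H}\Big)^{1/\nu},\ \frac{\varepsilon z}{b\,2^{b+3}\Lambda G^2}\Big\}. \tag{4.3}$$

*If $N(y-x)\le\tau$, then $y\in F^\circ$ and $N_*(\nabla P(y)-\nabla P(x))\le\varepsilon/2$.*

*Proof.* Since $u_i(x)=rg_i(x)^{-b}\le\Lambda$, we have $g_i(x)\ge z$. Hence

$$|g_i(y)/g_i(x)-1|\le G\tau/z\le1/2 .$$

So $y\in F^\circ$, and the mean value theorem gives $|u_i(y)-u_i(x)|\le b2^{b+1}u_i(x)G\tau/z$. Now

$$\nabla P(y)-\nabla P(x)=\nabla f(y)-\nabla f(x)-\sum u_i(x)\big(\nabla g_i(y)-\nabla g_i(x)\big)-\sum\big(u_i(y)-u_i(x)\big)\nabla g_i(y).$$

Its dual norm is at most $\Lambda H\tau^\nu+b2^{b+1}\Lambda G^2\tau/z\le\varepsilon/2$. ∎

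*Proof of theorem 2.* Take $\varepsilon_0\le\min(L,G,1/2)$. By lemma 3, theorem 1 applies and $x_\infty$ satisfies (4.2). By (3.4) and lemma 4, $x_{K+j}$ is an $\varepsilon$-solution as soon as $2^{-q^j}\le\tau$. The number of evaluations is therefore at most

$$\frac{64\Delta}{\varepsilon D_*}+\log_2\frac{4D_0}{D_*}+2+\log_q\log_2\frac2\tau . \tag{4.4}$$

For small $\varepsilon$ the first entry in (3.2) is the least. The first term of (4.4) is then $64/65$ of the first term of (4.1), and the second term of (4.4) is independent of $\varepsilon$ and $r$.

Since $b\ge1$, (4.3) gives

$$\log_2(2/\tau)\le\log_2(1/r)+C\log_2(1/\varepsilon),$$

where $C\ge2$ depends only on the listed constants. Both terms on the right are at least 2, so their sum is at most their product. Thus

$$\log_q\log_2(2/\tau)\le\log_q\log_2(1/r)+\log_q\big(C\log_2(1/\varepsilon)\big).$$

For small $\varepsilon_0$, the last term and the constant terms of (4.4) are covered by the remaining $1/65$. ∎

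For the logarithmic barrier, the point found has $u_ig_i=r$ for every $i$, and the gradient of the Lagrangian there is at most $\varepsilon$. Thus (4.1) also bounds the cost of a strictly feasible approximate Kuhn–Tucker point with separate tolerances for stationarity and complementarity.

The conclusion of [1, theorem 8] is recovered by restarting from each output with $\varepsilon$ halved. The outputs stay in the closed set $S$ and their gradients tend to zero, so all their limit points are stationary.

The same algorithm can be used when assumption 5 fails.

**Theorem 3.** *Let $B(z)=1/z$, $f\ge0$ on $F$, and $P(x_0)\le\Delta$. Let assumptions 3 and 4 hold, and let $\varepsilon\le\min(L,G)$. For all $r$ below a threshold depending only on $q,L,\Delta,G,H,\varepsilon$, the M-algorithm finds an $\varepsilon$-solution in at most*

$$C_q\,\Delta\Big(\frac{L\Delta^2}{r}\Big)^{1/(q-1)}\varepsilon^{-q/(q-1)} \tag{4.5}$$

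*evaluations.*

*Proof.* On $S$ we have $\sum r/g_i\le\Delta$. Hence $g_i\ge r/\Delta$ and $\sum u_i\le\Delta^2/r$. For $\eta\le\bar\eta=r/(2\Delta)$,

$$P_\eta(y)-P(y)=\eta+\sum\frac{r\eta}{g_i(y)\,(g_i(y)-\eta)}\le\Big(1+\frac{2\Delta^2}r\Big)\eta .$$

So for $r\le\Delta^2$, both (3.1) and (4.2) hold with $y'=y$, $\kappa=0$ and $\Lambda=3\Delta^2/r$. The bound (4.4) therefore applies. For small $r$ the first entry in (3.2) is the least, so the first term of (4.4) is at most $64/65$ of (4.5). The other terms are $O(\log(1/r))$. ∎

## 5. Lower bounds

### The line search algorithm

We first show that the algorithm of [1] does not satisfy theorem 2. Write $x=(y,t)\in E^2$, and take $f=t$, $g=t-y^2$ and $B(z)=-\ln z$. Use the maximum norm, a fixed radius $\delta\le1$, and $r<\delta^2$. Start at $y=1/4$, $g=r$. Since $P=y^2+g-r\ln g$, assumptions 2–5 hold with constants independent of $r$.

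Consider an iterate with $1/8\le y\le1/4$ and $0<g\le r$. Up to a constant, the direction finding objective of [1] is

$$2ys_1+z-r\ln z,\qquad z=g+s_2-2ys_1 .$$

Its unique minimizer has $s_1=-\delta$ and $z=r$, because the corresponding $s_2=r-g-2y\delta$ satisfies $|s_2|\le\delta$.

At step size $\alpha$ the constraint value is $g+\alpha(r-g)-\alpha^2\delta^2$. This is concave in $\alpha$, positive at 0 and negative at 1. So the line search returns $\alpha<1$, and the new constraint value lies in $(0,\,r-\alpha^2\delta^2]$. Hence $g\le r$ persists, and $y$ falls by less than $\sqrt r$.

At all such iterates $\langle\nabla P,(1,2y)\rangle=2y\ge1/4$. At least $1/(8\sqrt r)$ iterations are therefore needed for any $\varepsilon<1/4$.

### Arbitrary methods

A *method* is any measurable rule, possibly randomized, which chooses each of $x_1,x_2,\dots$ from the values and all derivatives of the data at the preceding points. It may know all constants and may use infeasible points. Its output counts as one of its points.

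We say that a class of problems *requires $T$ points* if there is a distribution on the class such that every method, with probability at least $1/2$, has no $\varepsilon$-solution among its first $\lfloor T\rfloor$ points. In the rest of this section $N$ is Euclidean and $m=1$.

**Theorem 4.** *Fix $q>1$, a power barrier, and positive constants $L,\Delta,G,H,\sigma,\rho$ with $G\ge4\sigma$. There is a constant $C$ such that, for all $\varepsilon\le G/4$ and all small $r$, the problems in one variable satisfying assumptions 2–5 require $\log_q\log_2(1/r)-C$ points.*

*Proof.* Let $\chi$ be infinitely differentiable, supported in $(-1,1)$, and equal to 1 on $[-1/2,1/2]$. For a constant $\gamma\in(0,1/4]$ to be chosen, put

$$w_0=\min\{1,\Delta/(2G)\},\qquad a_j=\gamma2^{-j}w_j^q,\qquad w_{j+1}=2^{-j-2}a_j .$$

Let the $\xi_j$ be independent and uniform on $[-a_j,a_j]$. Define

$$c_0=0,\qquad c_{j+1}=c_j+\xi_j,\qquad I_j=(c_j-w_j,\,c_j+w_j).$$

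Since $a_j+w_{j+1}\le w_j/2$, the interval $I_{j+1}$ lies in the middle half of $I_j$. For an integer $J\ge1$, take $x_0=w_0$ and

$$f(x)=\frac G2x,\qquad g(x)=3\sigma\Big(x-\sum_{j<J}\xi_j\,\chi\Big(\frac{x-c_j}{w_j}\Big)\Big).$$

The nesting of the intervals gives $g(c_J)=0$.

We check the assumptions. By scaling, the $j$th summand has Taylor remainder at most $C_1\gamma2^{-j}|s|^q$, where $C_1$ depends only on $\chi$ and $q$. Since $w_j\le1$, its derivative and the $\nu$-Hölder constant of its derivative are also at most $C_1\gamma2^{-j}$. Choose $\gamma$ small, independently of $J$, so that assumptions 3 and 4 hold and $2\sigma\le g'\le4\sigma$. Assumption 5 follows.

For $t>0$ and $r\le1/2$, the tangent inequality $B(z)\ge B(1)+1-z$ gives

$$P(c_J+t)\ge-Gw_0/2+Gt/2+rB(4\sigma t)\ge-Gw_0/2+rB(1).$$

Also $P(x_0)=Gw_0/2+rB(3\sigma w_0)$ and $Gw_0\le\Delta/2$. So assumption 2 holds for small $r$, uniformly in $J$.

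Now fix the random choices of the method. Let $\mathcal E_k$ be the event that $x_l\notin I_l$ for all $l\le k$. The event $\mathcal E_0$ is certain. An evaluation outside $I_l$ involves only the summands with $j<l$. By induction, the event $\mathcal E_{k-1}$, and the point $x_k$ on that event, are determined by $\xi_0,\dots,\xi_{k-2}$.

Given these variables, $c_k$ is uniform on an interval of length $2a_{k-1}$. Hence

$$\Pr(\mathcal E_{k-1}\text{ and }x_k\in I_k)\le w_k/a_{k-1}=2^{-k-1}.$$

Summing over $k$ gives $\Pr(\mathcal E_J)\ge1/2$. On $\mathcal E_J$, each of $x_0,\dots,x_J$ is at distance at least $w_J$ from $c_J$.

An $\varepsilon$-solution $x$ has $rg(x)^{-b}g'(x)\ge G/4\ge\sigma$. Thus $g(x)\le(4r)^{1/b}$, and

$$|x-c_J|\le(4r)^{1/b}/(2\sigma). \tag{5.1}$$

Finally, the recursion $\ln(1/w_{j+1})=q\ln(1/w_j)+\ln(4^{j+1}/\gamma)$ gives $\ln(1/w_j)\le C_2q^j$. Take $J=\lfloor\log_q\log_2(1/r)-C\rfloor$ with $C$ a large constant. For small $r$, $w_J$ then exceeds the right side of (5.1), and the theorem follows. ∎

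For the terms involving $\varepsilon$ we use a result of Carmon, Duchi, Hinder and Sidford, established in the proof of [15, theorem 2]. We have subtracted a constant from their function.

**Unconstrained lower bound.** *There are constants $\ell_1,\ell_2,\dots$ such that, for every integer $T\ge1$, there is a random infinitely differentiable function $\varphi$ on some $E^d$ with the following properties.*

1. *$\varphi(0)=0$ and $\varphi\ge-12T$.*
2. *For each $k\ge1$, the $k$th derivative of $\varphi$ is Lipschitz with constant $\ell_k$.*
3. *For any randomized method using $\varphi$ and all its derivatives, with probability at least $1/2$ we have $\|\nabla\varphi\|>1/2$ at each of the first $T$ points.*

We also use the standard inequality $\|\nabla\psi\|^2\le2\ell(\psi-\inf\psi)$, valid when $\nabla\psi$ is Lipschitz with constant $\ell$.

**Theorem 5.** *Let $q\ge2$ be an integer, let $H\ge L$, and let the dimension be unrestricted. There is a $c>0$, depending only on $q$, such that the following hold.*

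(a) *Let $B$ be a power barrier and $G\ge\max\{4\sigma,\ 2L+2\sqrt{2L\Delta}\}$. For small $\varepsilon$ and every $r$, the problems satisfying assumptions 2–5 require $c\Delta(GL/\sigma)^{1/(q-1)}\varepsilon^{-q/(q-1)}$ points.*

(b) *For fixed $\varepsilon$ and small $r$, the problems of theorem 3 require $c\Delta(L\Delta^2/r)^{1/(q-1)}\varepsilon^{-q/(q-1)}$ points.*

*Proof.* In each case an evaluation of the data can be computed from one evaluation of $\varphi$. It suffices to check the assumptions and to show that $\|\nabla\varphi\|\le1/2$ at the point corresponding to any $\varepsilon$-solution.

(a) Put

$$w=\Big(\frac{16\ell_p\varepsilon\sigma}{GL}\Big)^{1/p},\qquad \alpha=\frac{16\varepsilon\sigma w}G,\qquad T=\Big\lfloor\frac{\Delta}{48\varepsilon w}\Big\rfloor,\qquad\psi(y)=\alpha\varphi(y/w).$$

This $T$ has the stated order. For $x=(y,t)$ let $f=Gt/2$ and $g=2\sigma t-\psi(y)$. Then

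$$P=\frac G{4\sigma}\psi(y)+\Big[\frac G{4\sigma}g+rB(g)\Big].$$

Start at $y=0$, with $t$ chosen so that $g=(4\sigma r/G)^{1/b}$. This value minimizes the bracket, so $P(x_0)-\inf P\le48\varepsilon wT\le\Delta$.

Assumption 3 holds because $\alpha\ell_p/w^q=L$, and assumption 5 holds with $v=(0,1)$. The Lipschitz constant of $\nabla\psi$ is at most $(\ell_1/\ell_p)Lw^{q-2}$, which is at most $L$ for small $\varepsilon$. On $S$ we have $\psi\le0$, so $\psi-\inf\psi\le4\sigma\Delta/G\le\Delta$. Within unit distance of $S$, therefore,

$$\|\nabla g\|\le2\sigma+\sqrt{2L\Delta}+L\le G,$$

and assumption 4 holds.

At an $\varepsilon$-solution with $\varepsilon\le G/4$, the inequality $|G/2-2\sigma u_1|\le\varepsilon$ gives $u_1\ge G/(8\sigma)$. Hence

$$\varepsilon\ge u_1\|\nabla\psi(y)\|\ge2\varepsilon\|\nabla\varphi(y/w)\| .$$

(b) Put $\Phi=2+\varphi/(12T)\ge1$ and $w=\Delta/(48T\varepsilon)$. Take

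$$f=0,\qquad g(x)=\frac{2r}{\Delta\,\Phi(x/w)},\qquad x_0=0 .$$

Then $P(x)=\Delta\Phi(x/w)/2$, so $P(x_0)=\Delta$ and $\|\nabla P(x)\|=2\varepsilon\|\nabla\varphi(x/w)\|$.

We have $\|\nabla\varphi\|^2\le24\ell_1T\Phi$. Along any unit direction, therefore, $|\Phi'|/\Phi=O(T^{-1/2})$ and $|\Phi^{(k)}|/\Phi=O(T^{-1})$ for $2\le k\le q$.

The $k$th derivative of $1/\Phi$ is $1/\Phi$ times a linear combination of products of such ratios, whose orders sum to $k$. For $k\ge2$, each product has either a factor of order at least two or two factors of order one. So, with $C_3$ depending only on $q$,

$$|g'|\le\frac{C_3r}{\Delta w\sqrt T},\qquad |g^{(k)}|\le\frac{C_3r}{\Delta w^kT}\quad(2\le k\le q).$$

Let $T$ be the largest integer for which

$$\frac{C_3r}{\Delta w^qT}=\frac{C_3r(48\varepsilon)^qT^{q-1}}{\Delta^{q+1}}\le L .$$

This $T$ has the stated order, and assumption 3 holds. As $r\to0$ we have $T\to\infty$ and $w=O(1/T)$. For small $r$, then, $|g''|\le Lw^{q-2}\le H$ and $|g'|\le Lw^{q-1}\sqrt T\le G$. This is assumption 4. ∎

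Under the hypotheses of theorem 5(a), theorems 4 and 5(a) apply to the same class. The larger of two numbers is at least half their sum, so (4.1) is optimal up to a factor depending only on $q$, for all small $\varepsilon$ and $r$.

## 6. Extension to penalty, quasi-barrier and composite functions

Lasdon [1] also considers the terms

$$\Psi(z)=\mu\,(\min(0,z))^2\qquad\text{and}\qquad\Psi(z)=e^{-\mu z},$$

with a large parameter $\mu$. Replace $rB$ by $\Psi$ in the definitions of $P$, $P_\eta$, $M$ and $u_i$. The iterates, the starting point and $\varepsilon$-solutions are no longer required to be feasible.

**Theorem 6.** *For either $\Psi$, let assumptions 2–5 hold on the new level set, with $\mu\ge4$ and $m|\Psi'(\rho)|\le1$. For $\varepsilon$ below a threshold independent of $m$, $n$ and $\mu$, the M-algorithm finds an $\varepsilon$-solution within the bound (4.1), with $1/r$ replaced by $m\mu$.*

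*Proof.* The proofs of theorem 1 and lemma 3 use only that $rB$ is nonincreasing, convex, lower semicontinuous, and differentiable where finite. They apply to $\Psi$ unchanged.

Let $x\in S$ satisfy (4.2), and let $N(y-x)\le\tau\le1$ with $\mu G\tau\le1$. Then $|u_i(y)-u_i(x)|$ is at most $2\mu G\tau$ for the quadratic term, and at most $2\mu G\tau\,u_i(x)$ for the exponential term. In both cases the sum over $i$ is at most $2m\mu\Lambda G\tau$.

So the gradient estimate of lemma 4 holds with the last entry of (4.3) replaced by $\varepsilon/(8m\mu\Lambda G^2)$. The proof of theorem 2 now gives the result. ∎

The argument also applies to nonsmooth outer functions.

**Theorem 7.** *Let $P(x)=W(g_1(x),\dots,g_m(x))$, where $W$ is convex and Lipschitz with constant $\Lambda\ge1$ in the maximum norm. Let $P(x_0)-\inf P\le\Delta$, let the $g_i$ satisfy assumption 3, and let $\varepsilon\le L$. Run the M-algorithm with*

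$$M(s;x)=W(g_{1,x}(s),\dots,g_{m,x}(s))+\Lambda LN(s)^q .$$

*Then (3.3) and (3.4) hold with $D_*=(\varepsilon/(Q\Lambda L))^{1/(q-1)}$. At the limit $x_\infty$, the derivative of $P$ in every unit direction is at least $-\varepsilon/2$.*

*Proof.* Here $P(x+s)\le M(s;x)\le P(x+s)+2\Lambda L\delta^q$ for $N(s)\le\delta\le1$. This gives (2.2), and it gives lemma 1 with $y'=y$. The rest of section 3 uses only that $P$ is continuous and has directional derivatives. ∎

For $q=2$, a point within distance $\tau\le1/2$ of such an $x_\infty$ thus costs $O(\varepsilon^{-2})+\log_2\log_2(1/\tau)$ evaluations. In the corresponding bound of [7], the distance is proportional to $\varepsilon$.

## 7. Summary and conclusions

For power barriers under assumptions 2–5, with $G\ge4\sigma$ and a fixed small gradient tolerance, the optimal worst-case number of evaluations is $\log_q\log_2(1/r)+O(1)$ as $r\to0$. It is attained by a descent method that stays in the interior and needs no sequence of barrier parameters. For the inverse barrier without a constraint qualification, and integer $q$, the optimal order is $r^{-1/(q-1)}$. The same algorithm attains both bounds without being told which case applies.

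These results need more than the continuous differentiability assumed in [1], and the algorithm must be given $L$ and $q$. The bounds count evaluations, not arithmetic. For $q\le2$, each evaluation is followed by the approximate solution of one convex program. For $q>2$, it is followed by an approximate global minimization, which may be expensive. No computational tests have been made.
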